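# Missing nodes in binary Markov random fields: identification and a logarithmic minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the interactions among $p$ observed nodes of a binary Markov random field from $n$ samples. The missing part of the field is arbitrary, except that each observed node is tied to it with total weight at most $\beta\le 1$. We determine, up to universal constants, how two networks with the same observed law can differ. For networks with bounded row sums and degree at most $d$, we then find the minimax $\ell^2$ risk up to constants, provided that $n\ge (m\log p)^8$ and $p\ge 100m^2$, where $m=\min\{d,\lceil\beta^{-2}\log n\rceil\}$. The error caused by the missing nodes decreases logarithmically in $n$, down to a floor that does not depend on the degree. At large degree it is of order $b/\sqrt{\log n}+b^2/\sqrt p$, where $b=\beta\sqrt p$. Penalized pseudo-likelihood can instead retain an error of order $b$ as $n\to\infty$.

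## 1. Introduction and statement of the results

The network of a completely observed Ising model can be recovered from a number of samples that is logarithmic in the number of nodes (Ravikumar et al. (2010); Santhanam and Wainwright (2012); Vuffray et al. (2016); Klivans and Meka (2017)). In this model, $x\in\{-1,1\}^p$ has probability proportional to $e^{H_\theta(x)}$, where $\theta$ is a symmetric matrix and

$$H_\theta(x)=\sum_s\theta_{ss}x_s+\sum_{s<t}\theta_{st}x_sx_t. \tag{1}$$

If the $p$ nodes belong to a larger field, their law is usually not of this form.

Atchadé (2011) studied the penalized pseudo-likelihood estimator that fits (1) regardless. Let $\beta_s$ be the total weight of the edges from an observed node $s$ to the missing nodes, and let $b=(\sum_s\beta_s^2)^{1/2}$. Under curvature and sparsity conditions, Theorem 1.4 of that paper gives the $\ell^2$ rate

$$\alpha^{-1}\Big(\sqrt{a\log p/n}+\tau b\Big).$$

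Here $\alpha$ is the curvature and $a$ bounds the number of nonzero entries of the error. The factor $\tau$ can be taken of order $\sqrt d$ if the error has $O(d)$ nonzero entries per row. The term $\tau b$ does not decrease as more samples are taken. We determine how much of it can be removed from the estimated interactions.

Most work on latent nodes imposes structure on the missing part. Gaussian models are treated through a sparse plus low-rank decomposition (Chandrasekaran et al. (2012); see Peng and Shen (2026) for recent lower bounds). For discrete fields, the assumptions include well separated missing nodes (Bresler et al. (2013)), locally tree-like graphs with correlation decay (Anandkumar and Valluvan (2013)), and ferromagnetism, with the marginal law as the target (Bresler et al. (2019)). The guarantees of Shah et al. (2022) depend on the metric entropy of the fields exerted by the latent variables. We assume only bounds on the numbers $\beta_s$.

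The closest minimax result that we know is that of Agarwal et al. (2012), on separating a sparse matrix from a low-rank matrix with small entries. Their rate contains an irreducible term, equal to the entrywise bound times the square root of the sparsity. Missing nodes induce pair interactions of order $\beta^2$ when $\beta_s\le\beta$, so the analogous term here would be $\sqrt{pd}\,\beta^2$.

We show that, for binary fields, most of this term can be removed, although very slowly. The irreducible error is of order $\sqrt p\,\beta^2$ at every degree (Theorem 1.1). For bounded row sums, $n\ge(m\log p)^8$ and $p\ge100m^2$, the minimax risk is of order

$$\sqrt p\left(\sqrt{\frac{m\log p}{n}}+\frac{\sqrt m\,\beta^2}{L_m}+\beta^2\right)$$

(Theorem 1.3), where

$$m=d\wedge\lceil\beta^{-2}\log n\rceil,\qquad L_j=1\vee\frac{\log n}{\log\big(e+\log n/(j\beta^2)\big)}. \tag{2}$$

For the pseudo-likelihood estimator, on the other hand, the linear dependence on $b$ cannot be improved once $d\ge\beta^{-2}$ (Proposition 1.6).

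Logarithmic rates are familiar from deconvolution with an unknown noise level (Butucea and Matias (2005)). Our logarithmic lower bound uses moment matching by Gauss quadrature, as in the theory of Gaussian mixtures (Wu and Yang (2020)). The main work is the matching upper bound, which holds with no high-temperature condition and for an arbitrary law of the missing nodes.

Section 1.1 describes the model. Sections 1.2 and 1.3 state the results on identification and on rates, and Section 1.4 treats pseudo-likelihood. All proofs, apart from two short corollaries, are in Section 2.

### 1.1. The setting

Let $\mathcal S$ be a finite or countable set containing $D=\{1,\dots,p\}$. Let $\theta_\star$ be a symmetric matrix on $\mathcal S$ with absolutely summable rows. A *field* is a Gibbs measure on $\{-1,1\}^{\mathcal S}$ for the interaction (1) with matrix $\theta_\star$. Its *network* $\theta$ is the restriction of $\theta_\star$ to $D\times D$, and its *observed law* $P$ is the law of the spins in $D$. This is the auto-logistic case of Atchadé (2011), after a change of coding that divides all off-diagonal entries by four.

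The *exposure* of $s\in D$ is $\sum_{\ell\notin D}|\theta_\star(s,\ell)|$. Suppose that it is at most $\beta_s$. Given the missing spins, the observed spins have a law proportional to $e^{H_\theta(x)+h\cdot x}$, with $|h_s|\le\beta_s$. Consequently

$$P(x)=e^{H_\theta(x)}\int e^{h\cdot x}\,\nu(dh) \tag{3}$$

for a finite positive measure $\nu$ on $\prod_s[-\beta_s,\beta_s]$.

The data are $n$ independent draws from $P$, and we take $n,p\ge3$. Errors are measured by

$$\|\Delta\|_2=\Big(\sum_{s<t}\Delta_{st}^2\Big)^{1/2}.$$

*Remark 1.* The loss in Atchadé (2011) also includes the diagonal, where an error of order $b$ is unavoidable. Indeed, by Lemma 2.1 the measure $\nu$ can be a point mass anywhere in the interior of the box, and this simply shifts the diagonal. Our improvements concern the interactions.

### 1.2. Identification

For $\beta_1,\dots,\beta_p\in(0,1]$ and a symmetric matrix $\Delta$, set

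$$N(\Delta)=\max_s\sum_{t\ne s}\frac{|\Delta_{st}|}{\beta_s\beta_t}.$$

The first result makes no assumption on the size or the sparsity of the networks.

**Theorem 1.1.** *Consider fields in which each $s\in D$ has exposure at most $\beta_s$.*

1. *If two such fields, with networks $\theta$ and $\theta'$, have the same observed law, then $N(\theta-\theta')\le16$.*
2. *Let $\theta$ be any network, and let $\Delta$ be symmetric with zero diagonal and $N(\Delta)\le1/11$. Then there is such a field with network $\theta$ whose observed law is exactly the Ising law with network $\theta+\Delta$.*

*Proof.* See Section 2.2. ∎

Thus, when $\beta_s=\beta$, the ambiguity of order $\beta^2$ is shared among all the edges at a node.

**Corollary 1.2.** *Suppose that $\beta_1\ge\dots\ge\beta_p$, and let $B=(\sum_{s<p}\beta_s^2\beta_{s+1}^2)^{1/2}$. The supremum of $\|\theta-\theta'\|_2$ over pairs of such fields with the same observed law lies between $B/22$ and $16B$.*

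*Proof.* Part 1 gives $\sum_{t>s}|\theta_{st}-\theta'_{st}|\le16\beta_s\beta_{s+1}$. Square this and sum over $s$. For the lower bound, apply part 2 to the path with weights $\Delta_{s,s+1}=\beta_s\beta_{s+1}/22$. ∎

Since $B\le b\max_s\beta_s$, this ambiguity can tend to zero while $b$ tends to infinity.

### 1.3. The optimal rate of convergence

Fix $\beta\in(0,1]$, $W\ge1$ and an integer $1\le d\le p-1$. Let $\mathcal C$ be the class of fields that satisfy the following conditions for every $s\in D$.

**A1.** The exposure of $s$ is at most $\beta$.

**A2.** $\sum_{t\in D}|\theta_{st}|\le W$, and $\theta_{st}\ne0$ for at most $d$ nodes $t\in D\setminus\{s\}$.

The minimax risk is $\mathcal R=\inf_{\hat\theta}\sup_{\mathcal C}\mathbb E\|\hat\theta-\theta\|_2$. Throughout, $c$ and $C$ are positive constants that depend only on $W$, as do the constants implicit in $\asymp$. Recall $m$ and $L_j$ from (2).

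**Theorem 1.3.**

1. *For all values of the parameters, $\mathcal R\ge c\sqrt p\,\beta^2(1+\sqrt m/L_m)$.*
2. *If $p\ge100m^2$ and $n\ge m^2\log p$, then $\mathcal R\ge c\sqrt{pm\log p/n}$.*
3. *If $n\ge(m\log p)^8$, then*
$$\mathcal R\le C\sqrt p\left(\sqrt{\frac{m\log p}{n}}+\frac{\sqrt m\,\beta^2}{L_m}+\beta^2\right).$$

*Proof.* See Section 2.3 for parts 1 and 2, and Section 2.4 for part 3. ∎

Since $L_m\le\log n$, part 1 shows that the floor $\sqrt p\,\beta^2$ can be reached, up to a constant, only when $\log n$ is at least of order $\sqrt d\wedge\beta^{-2}$. The rate takes a simple form at large degree.

**Corollary 1.4.** *Suppose that $d\ge\beta^{-2}\log n$ and $n\ge(m\log p)^8$. Then, with $b=\beta\sqrt p$,*

$$\mathcal R\asymp\frac{b}{\sqrt{\log n}}+\frac{b^2}{\sqrt p}.$$

*Proof.* Here $m\beta^2\asymp\log n$, $L_m\asymp\log n$ and $\sqrt{m\log p/n}\le m^{-7/2}\le\beta^2$. Apply parts 1 and 3. ∎

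The upper bound is derived from a finer result on each row of the error.

**Theorem 1.5.** *There is an estimator $\hat\theta$, whose values satisfy A2, with the following property. For every field in $\mathcal C$ there is a random variable $\eta\ge0$, with $\mathbb E\eta\le C\sqrt{\log p/n}$, such that for all $s\in D$ and all $1\le j\le p-1$ with $j\log p\le n^{1/8}$, the $j$-th largest of the errors $|\hat\theta_{st}-\theta_{st}|$, $t\neq s$, is at most*

$$C\left(\eta+\frac{\beta^2}{j\wedge L_j}\right).$$

*Proof.* See Section 2.4. ∎

*Remark 2.* The estimator uses $\beta$, $d$ and $W$, and we do not give an efficient way to compute it. The exponent 8 has not been optimized. As in Atchadé (2011), there is no uniform bound on the number of missing nodes or on the interactions among them. The lower bounds use this freedom.

### 1.4. An example for the pseudo-likelihood estimator

Let $\ell_n$ be the log pseudo-likelihood of model (1). A maximizer $\tilde\theta_n$ of $\ell_n$ minus a penalty satisfies

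$$\ell_n(\tilde\theta_n)\ge\ell_n(0) \tag{4}$$

whenever the penalty is smallest at zero. This covers the $\ell^1$ and SCAD penalties, with any fixed or data-driven tuning.

**Proposition 1.6.** *For all $p,d,\beta$ there is a field in $\mathcal C$ under which every sequence satisfying (4) obeys*

$$\lim_{n\to\infty}\|\tilde\theta_n-\theta\|_2\ge c\sqrt p\,\min\{\sqrt d\,\beta^2,\beta\}\quad\text{almost surely.}$$

*Proof.* See Section 2.5. ∎

For fixed $p,d,\beta$ and all large $n$, Theorem 1.3 gives $\mathcal R\asymp\sqrt p\,\beta^2$. In this limit, penalized pseudo-likelihood therefore loses a factor of order at least $\sqrt d\wedge\beta^{-1}$.

## 2. Proofs

We write $\mathbb E_0$ for expectation under the uniform law on a cube, and $\|\cdot\|_{L^r}$ for the corresponding norms. We also write $x_A=\prod_{t\in A}x_t$, $Pg=\sum_xP(x)g(x)$ and $\|P-Q\|_1=\sum_x|P(x)-Q(x)|$.

### 2.1. Some facts on observed laws

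**Lemma 2.1.** *Suppose that $\nu$ in (3) is carried by the interior of the box, or that its support is exactly the set of vertices. Then $P$ is the observed law of a finite field with network $\theta$ and exposures $\beta_s$.*

*Proof.* The first case reduces to the second, because

$$e^{h_sx_s}=\sum_{y=\pm1}\frac{\sinh(\beta_s+yh_s)}{\sinh2\beta_s}\,e^{\beta_syx_s},\qquad x_s=\pm1.$$

In the second case, $P(x)=e^{H_\theta(x)}\sum_yw(y)\exp(\sum_s\beta_sy_sx_s)$ with $w>0$ on $\{-1,1\}^p$. Every strictly positive law on a finite cube is exactly the marginal of a finite Ising model (Bresler et al. (2019), Section 4 of the arXiv version). Take such a model for the law proportional to $w$ as the missing part, and join $y_s$ to $x_s$ with weight $\beta_s$. ∎

Conditioning a law of the form (3) on some of its spins gives a law of the same form on the remaining spins. The off-diagonal entries and the bounds $\beta_s$ are unchanged.

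Let $P,P'$ have the form (3), with parameters $(\theta,\nu)$ and $(\theta',\nu')$. Fix $s$, and let $x$ denote the other spins. Put $\omega(x)=\frac12\log\{P(1,x)/P(-1,x)\}$, and define $\omega'$ in the same way. Then

$$\omega-\omega'=\ell-\psi,\qquad \ell(x)=J_0+J\cdot x,\qquad \psi=\tfrac12\log\frac{F_+}{F_-}, \tag{5}$$

where $J_0=\theta_{ss}-\theta'_{ss}$, $J_t=\theta_{st}-\theta'_{st}$ and

$$F_\pm(x)=\int e^{\pm z_0+z\cdot x}\,\mu(dz_0,dz).$$

Here $\mu$ is the normalized image of $\nu\otimes\nu'$ under $z_0=h'_s-h_s$, $z_t=h_t+h'_t$. Thus $|z_0|\le2\beta_s$ and $|z_t|\le2\beta_t$. Also $|\psi|\le\sup|z_0|$.

When comparing $\ell$ with $\psi$, we may assume that $J_0$ and all $J_t$ are nonnegative. To arrange this, first change the signs of $\ell$ and $z_0$ if necessary, and then those of individual pairs $(x_t,z_t)$.

Finally, for a function $\Phi$ on the cube, let $\widetilde\Phi(z)=\mathbb E_0[\Phi(x)e^{z\cdot x}]$. Then

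$$\mathbb E_0\big[\Phi\,(F_-e^{\ell}-F_+e^{-\ell})\big]=\int\Big[e^{J_0-z_0}\widetilde\Phi(z+J)-e^{z_0-J_0}\widetilde\Phi(z-J)\Big]d\mu. \tag{6}$$

Both upper bounds come from choosing $\Phi$ so that the integrand on the right is positive throughout the box.

### 2.2. Identification: proof of Theorem 1.1

*Part 1.* Fix $s$. Since $P=P'$, we have $\ell=\psi$, so the left side of (6) is zero. Moreover $|J_t|\le\sup|\psi|\le2\beta_s$. Exchanging the roles of $s$ and $t$ gives $|J_t|\le2\beta_t$ as well.

Normalize the signs as above. For $a_t>4\beta_t$, take

$$\Phi(x)=\prod_t(1+x_t\coth a_t),\qquad\text{so that}\qquad\widetilde\Phi(z)=\prod_t\frac{\sinh(a_t+z_t)}{\sinh a_t}.$$

On the box $|z_t|\le4\beta_t$, the function $\widetilde\Phi$ is positive and

$$\partial_t\log\widetilde\Phi=\coth(a_t+z_t)\ge\frac1{a_t+4\beta_t}.$$

The logarithm of the ratio of the two terms in the integrand of (6) is therefore at least $2\sum_tJ_t/(a_t+4\beta_t)-4\beta_s$. This number cannot be positive, since the integral vanishes. Letting $a_t\downarrow4\beta_t$ gives $\sum_tJ_t/\beta_t\le16\beta_s$.

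*Part 2.* We invert the noise between a layer of missing spins and the observed spins, and show that the result is positive. The induction is of the kind used to exclude zeros of partition functions (see Barvinok (2016)).

Let $\rho_s=\tanh\beta_s\ge0.76\beta_s$. The hypothesis gives $\sum_t|\Delta_{st}|/\rho_t\le\rho_s/6$. Fix $y\in\{-1,1\}^p$ and put $u_s=y_s/\rho_s$. For $V\subseteq D$ and $g\in\mathbb R^V$, define

$$Z_V(g)=\sum_{x\in\{-1,1\}^V}\exp\Big(g\cdot x+\sum_{\substack{s<t\\ s,t\in V}}\Delta_{st}x_sx_t\Big)\prod_{s\in V}\frac{1+u_sx_s}{2}.$$

Let $B_V$ be the box $|g_s|\le\sum_{t\in D\setminus V}|\Delta_{st}|$. We claim that, on $B_V$,

$$Z_V>0\qquad\text{and}\qquad|\partial_s\log Z_V|\le2/\rho_s\quad\text{for all }s\in V.$$

This holds for the empty set. Suppose that it holds for the proper subsets of $V$, and take $s\in V$ and $g\in B_V$. The two points $(g_t\pm\Delta_{st})_{t\ne s}$ lie in $B_{V\setminus\{s\}}$. Let $Z_\pm>0$ be the values of $Z_{V\setminus\{s\}}$ at these points. Summing over $x_s$ gives

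$$Z_V(g)=\sqrt{Z_+Z_-}\,(\cosh r+u_s\sinh r),\qquad r=g_s+\tfrac12\log(Z_+/Z_-).$$

By the induction hypothesis, $|r|\le2\sum_t|\Delta_{st}|/\rho_t\le\rho_s/3$. Hence $|u_s\tanh r|\le1/3$ and $Z_V(g)>0$. Furthermore,

$$|\partial_s\log Z_V|=\left|\frac{\tanh r+u_s}{1+u_s\tanh r}\right|\le\frac32\Big(\frac{\rho_s}3+\frac1{\rho_s}\Big)\le\frac2{\rho_s}.$$

This proves the claim. In particular, $w(y)=Z_D(0)$ is positive for every $y$.

For spins $x_s,x'_s$ we have

$$\sum_{y_s=\pm1}\frac{1+\rho_sy_sx_s}{2}\cdot\frac{1+y_sx'_s/\rho_s}{2}=\mathbf 1\{x_s=x'_s\}.$$

It follows that

$$e^{H_\Delta(x)}=\sum_yw(y)\prod_s\frac{1+\rho_sy_sx_s}{2}=\sum_yw(y)\prod_s\frac{e^{\beta_sy_sx_s}}{2\cosh\beta_s}.$$

Multiply by $e^{H_\theta(x)}$, normalize, and apply Lemma 2.1. ∎

### 2.3. Lower bounds: proof of Theorem 1.3, parts 1 and 2

#### 2.3.1. The floor

By Theorem 1.1, a matching with $\lfloor p/2\rfloor$ edges of weight $\beta^2/11$ and no missing nodes has the same observed law as a field in $\mathcal C$ with network zero. The triangle inequality gives $\mathcal R\ge\sqrt{\lfloor p/2\rfloor}\,\beta^2/22$.

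#### 2.3.2. The logarithmic term

Set

$$q=m+1,\qquad K=\lceil4L_m\rceil,\qquad\gamma=\frac{\beta^2}{5K},\qquad y=\frac{\log n}{m\beta^2}\ge\frac12.$$

Then

$$\gamma q\le\frac{\log(e+y)}{10y}\le\tfrac12(e+y)^{-1/2}. \tag{7}$$

For the last step, note that $y^{-1}\sqrt{e+y}\,\log(e+y)$ is decreasing and is less than 5 at $y=1/2$.

Let $Z$ be standard normal, and let $\xi$ have the law of its $K$-point Gauss quadrature. We use the following classical facts (Szegő (1975)):

- $\xi$ is symmetric and $|\xi|\le2\sqrt K$;
- the first $2K-1$ moments of $\xi$ and $Z$ agree;
- $\mathbb E\xi^{2i}\le\mathbb EZ^{2i}$ for every $i$, by the quadrature remainder formula, since the $2K$-th derivative of $z^{2i}$ is nonnegative.

On a block of $q$ spins, put $M=\sum_tx_t$. Let $P_0$ and $P_1$ be the laws proportional to

$$f_0=e^{\gamma M^2/2}=\mathbb E_Ze^{\sqrt\gamma ZM}\qquad\text{and}\qquad f_1=\mathbb E_\xi e^{\sqrt\gamma\,\xi M}.$$

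The law $P_0$ is that of a clique with weights $\gamma$ and no missing nodes. It satisfies A2 by (7). Since $\sqrt\gamma|\xi|<\beta$, Lemma 2.1 shows that $P_1$ comes from a field with network zero that satisfies A1.

Expanding the exponentials gives

$$0\le f_0-f_1\le\sum_{i\ge K}\frac{(\gamma M^2/2)^i}{i!}.$$

We have $\mathbb E_0M^{2i}\le(2q)^ii!$ and $\mathbb E_0f_0\ge1$. Therefore, by (7),

$$\mathrm{TV}(P_0,P_1)\le1-\frac{\mathbb E_0f_1}{\mathbb E_0f_0}\le\sum_{i\ge K}(\gamma q)^i\le(e+y)^{-K/2}\le n^{-2}.$$

We now use Assouad's argument. Form $G=\lfloor p/q\rfloor\ge p/(2q)$ independent blocks, and leave the other nodes isolated. Assign the law $P_0$ or $P_1$ to each block by independent fair coins. Every resulting field belongs to $\mathcal C$.

Given $\hat\theta$, guess each coin by the nearer of the two networks on its block. Changing one coin changes the law of the sample by at most $1/n$ in total variation. The number $U$ of wrong guesses thus satisfies $\mathbb EU\ge G/4$. Each wrong guess contributes at least $\binom q2\gamma^2/4$ to the squared error. Since $\sqrt U\ge U/\sqrt G$,

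$$\mathcal R\ge\frac\gamma8\sqrt{G\binom q2}\ge\frac{\gamma\sqrt{pm}}{16}\ge\frac{\sqrt{pm}\,\beta^2}{400L_m}.$$

This completes part 1.

#### 2.3.3. The sampling term

This is a standard application of Fano's method, with no missing nodes. Let $r=\lfloor p/(2m)\rfloor$. The condition $p\ge100m^2$ gives $r\ge4.9\sqrt p\ge8e\,p^{1/6}$.

Take $m$ left groups and $m$ right groups of $r$ nodes each. Join every left group to every right group by an independent uniform perfect matching. The resulting edge set $E$ has $N_0=m^2r\ge pm/3$ elements. Give each edge the weight $\gamma=\sqrt{\log p/(200n)}$. Then $m\gamma\le200^{-1/2}$, so A2 holds.

Write $H_\theta=x^\top Ax'$, where $x$ and $x'$ are the left and right spins. The operator norm of $A$ is at most $m\gamma$. The function $t\mapsto\log\mathbb E_0e^{tH_\theta}$ is convex and nonnegative, so the Kullback–Leibler divergence of the model from the uniform law is at most $\log\mathbb E_0e^{2H_\theta}$. Replacing each side in turn by standard normal variables can only increase this expectation. Hence the divergence is at most

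$$-\tfrac12\log\det(I-4AA^\top)\le4N_0\gamma^2.$$

The mutual information $\mathcal I$ between $E$ and the sample is thus at most $N_0\log p/50$.

Call an estimate successful if its squared error is less than $N_0\gamma^2/8$. Thresholding a successful estimate at $\gamma/2$ gives at most $3N_0/2$ edges, at least $N_0/2$ of which belong to $E$. Any $i$ given edges all belong to $E$ with probability at most $(e/r)^i$. A fixed estimate is therefore successful with probability at most

$$\pi_0=2^{3N_0/2}(e/r)^{N_0/2}\le p^{-N_0/12}.$$

By Fano's inequality, any estimator succeeds with probability at most $(\mathcal I+\log2)/\log(1/\pi_0)\le1/2$. Thus $\mathcal R\ge c\gamma\sqrt{N_0}$, which is part 2. ∎

### 2.4. Upper bounds: proof of Theorem 1.5 and of Theorem 1.3, part 3

#### 2.4.1. Preliminaries

The first lemma is a stable version of the argument for Theorem 1.1, part 1. We truncate the product $\Phi$ to control its norm, while preserving the growth of $\log\widetilde\Phi$.

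**Lemma 2.2.** *Let $k$ be an integer, $a>0$ and $L\ge1$, with $16ka^2\le L\le k/6$. Let $\ell$ and $\psi$ be functions on $\{-1,1\}^k$ as in (5), where $\mu$ is any probability measure on $[-a,a]^{k+1}$. If $|J_t|\ge8a^2/L$ for $t=1,\dots,k$, then*

$$\|\ell-\psi\|_{L^2}\ge a\,(ka^2/L)^{17L}.$$

*Proof.* The hypotheses imply $a^2\le1/96$. Normalize the signs of $J_0,\dots,J_k$. If one of them exceeds $2a$, then $\|\ell-\psi\|_{L^2}\ge\|\ell\|_{L^2}-a>a$. We may therefore assume that they all lie in $[0,2a]$.

Put $u=L/(ka)\ge16a$ and $K=\lceil18L\rceil$, and take

$$\Phi(x)=\sum_{|A|\le K}u^{|A|}x_A.$$

With $w_t=u\tanh z_t$, we have

$$\widetilde\Phi(z)=E(w)\prod_t\cosh z_t,\qquad E(w)=\sum_{|A|\le K}w_A.$$

Let $z\in[-3a,3a]^k$. Then $|w_t|\le3L/k\le1/2$, so every product of distinct factors $1+w_t$ is at least $e^{-6L}$. The numbers $E(w)$ and $\partial_tE(w)$ differ from $\prod_i(1+w_i)$ and $\prod_{i\ne t}(1+w_i)$, respectively, by at most

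$$\sum_{i\ge K}\frac{(3L)^i}{i!}\le e^{3eL-K}\le\frac{e^{-6L}}{40}.$$

On this box, therefore,

$$\widetilde\Phi\ge\tfrac{39}{40}e^{-6L},\qquad\partial_t\log\widetilde\Phi\ge-3a+u(1-9a^2)\cdot\tfrac{39}{41}\cdot\tfrac23\ge\frac u4.$$

The logarithm of the ratio of the two terms in the integrand of (6) is at least $\frac u2\sum_{t\ge1}J_t-2a\ge2a$. The integrand is consequently at least

$$(e^{2a}-1)\,e^{-3a}\,\tfrac{39}{40}e^{-6L}\ge ae^{-6L}.$$

Let $G=F_-e^\ell+F_+e^{-\ell}$. Then $F_-e^\ell-F_+e^{-\ell}=G\tanh(\ell-\psi)$. By (6) and Hölder's inequality,

$$ae^{-6L}\le\|\Phi\|_{L^4}\,\|G\|_{L^4}\,\|\ell-\psi\|_{L^2}. \tag{8}$$

Since $\|e^{z\cdot x}\|_{L^4}\le\exp(2\sum_tz_t^2)$, we have $\|G\|_{L^4}\le2e^{3a+18ka^2}\le3e^{2L}$. With $y=L/(ka^2)\ge16$, we have $ku^2=Ly$, and so

$$\|\Phi\|_{L^2}^2\le\sum_{i\le K}\frac{(Ly)^i}{i!}\le y^Ke^L.$$

A polynomial of degree at most $K$ on the cube satisfies $\|\Phi\|_{L^4}\le3^{K/2}\|\Phi\|_{L^2}$ (Bonami (1970)). Since $K\le19L$, (8) yields

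$$\|\ell-\psi\|_{L^2}\ge\frac{a}{3e^{8.5L}(3y)^{9.5L}}\ge ay^{-17L}.\qquad∎$$

We next pass from the uniform law to dependent spins. For $S\subseteq D$, write $S^c=D\setminus S$. Let $\mathcal V(S)$ be the set of symmetric matrices that vanish on $S^c\times S^c$ and whose rows indexed by $S$ have $\ell^1$ norm at most $2W$. For $\vartheta\in\mathcal V(S)$, let $\mathcal K(S,\vartheta)$ be the set of probability laws on $\{-1,1\}^D$ of the form

$$Q(x)=e^{H_\vartheta(x)}\int\exp\Big(\sum_{t\in S}h_tx_t\Big)\,\nu\big(dh\mid(x_t)_{t\in S^c}\big), \tag{9}$$

where each $\nu(\cdot\mid\cdot)$ is a nonzero finite positive measure on $[-\beta,\beta]^S$. This set is convex, which will allow a single test function to handle every law of the missing nodes.

Put $\kappa=e^{-4W-2}/2$.

**Lemma 2.3.** *Let $S=\{s\}\cup T$, with $s\notin T$ and $|T|=j$, and let $k=\lceil\kappa j\rceil$. Suppose that $L\ge1$ and $64k\beta^2\le L\le k/6$. Let $\vartheta,\vartheta'\in\mathcal V(S)$ satisfy $|\vartheta_{st}-\vartheta'_{st}|\ge32\beta^2/L$ for all $t\in T$. Then, for all $Q\in\mathcal K(S,\vartheta)$ and $Q'\in\mathcal K(S,\vartheta')$,*

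$$\|Q-Q'\|_1\ge c\beta^2(4k\beta^2/L)^{34L}.$$

*Proof.* Let $x$ denote the spins other than $s$. Let $\pi(x),\pi'(x)$ be the conditional probabilities that spin $s$ equals 1 under $Q,Q'$, and let $\omega,\omega'$ be the half log-odds. Writing $Q(x)$ for the marginal, we have

$$Q(x)(\pi-\pi')=(1-\pi')\,(Q-Q')(1,x)-\pi'\,(Q-Q')(-1,x).$$

Thus $Q|\pi-\pi'|\le\|Q-Q'\|_1$. Since $|\omega|,|\omega'|\le2W+1$, it follows that

$$Q(\omega-\omega')^2\le C\|Q-Q'\|_1. \tag{10}$$

We decompose $Q$ into uniform laws on subcubes, using the coupling of Edwards and Sokal (1988). Introduce $h$ as a random variable through (9), and condition on $h$ and on the spins outside $T$. The spins in $T$ then have a law proportional to $\exp(\sum_Ac_Ax_A)$, where $|A|\in\{1,2\}$ and $\sum_{A\ni t}|c_A|\le2W+1$.

Given these spins, mark each $A$ independently with probability $1-e^{-c_Ax_A-|c_A|}$. Let $I$ be the set of nodes of $T$ that belong to no marked set. An unmarked $A$ contributes the constant $e^{-|c_A|}$ to the joint weight. Given the marks and all other spins, the spins in $I$ are therefore uniform.

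Each node of $T$ belongs to $I$ with probability at least $e^{-2(2W+1)}=2\kappa$. Since $|I|\le j$, we have $|I|\ge k$ with probability at least $\kappa$. On this event, condition also on all but the first $k$ spins of $I$.

On the remaining cube, $\omega-\omega'$ has the form (5), with slopes $\vartheta_{st}-\vartheta'_{st}$. Lemma 2.2, with $a=2\beta$, gives

$$Q(\omega-\omega')^2\ge4\kappa\beta^2(4k\beta^2/L)^{34L}.$$

Combine this with (10). ∎

Let $\mathcal P$ be the set of pairs $(\theta,P)$ such that $\theta$ satisfies A2 and $P$ is a law of the form (3) with all $\beta_s=\beta$. This set is compact. It contains the network and observed law of every field in $\mathcal C$.

**Lemma 2.4.** *Let $S\subseteq D$, $q=|S|\ge1$ and $0<\epsilon\le1/10$. There is a set $\mathcal N(S)\subseteq\mathcal V(S)$, with $\log|\mathcal N(S)|\le Cq^2\epsilon^{-2}\log p$, that has the following property. For every $(\theta,P)\in\mathcal P$ there are $\vartheta\in\mathcal N(S)$ and $Q\in\mathcal K(S,\vartheta)$ with*

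$$\max_{s,t\in S}|\vartheta_{st}-\theta_{st}|\le\epsilon,\qquad\|P-Q\|_1\le4\epsilon.$$

*Proof.* Round the entries of $\theta$ in $S\times S$ toward zero, to multiples of $\epsilon/q^2$. For the other entries we use Maurey's sampling argument (Pisier (1981)).

Let $K=\lceil qW^2/\epsilon^2\rceil$. Independently for each $s\in S$, replace $(\theta_{st})_{t\in S^c}$ by the average of $K$ independent vectors. Each of these equals $W\operatorname{sign}(\theta_{st})$ times the $t$-th coordinate vector with probability $|\theta_{st}|/W$, and is zero with the remaining probability. This defines a random $\vartheta\in\mathcal V(S)$.

Let $\mathcal N(S)$ be the set of all possible outcomes, over all $\theta$. Its size is at most $(1+2Wq^2/\epsilon)^{q^2}(2p+1)^{qK}$, as required.

Let $R$ be $H_\vartheta$ minus the sum of the terms of $H_\theta$ that involve $S$. For fixed $x$, write $R=R_0+R_1$, where $|R_0|\le\epsilon$ comes from the rounding. The term $R_1$ is a sum of $qK$ independent centered variables, each with range at most $2W/K$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{R_1}\ge1$ and $\mathbb Ee^{2R_1}\le e^{2\epsilon^2}$. Hence

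$$\mathbb E(e^R-1)^2\le(e^{R_0}-1)^2+e^{2R_0}(e^{2\epsilon^2}-1)\le4\epsilon^2.$$

Some outcome therefore satisfies $P|e^R-1|\le2\epsilon$. The law $Q$ proportional to $P(x)e^{R(x)}$ belongs to $\mathcal K(S,\vartheta)$, and $\|P-Q\|_1\le2P|e^R-1|\le4\epsilon$. ∎

#### 2.4.2. Proof of Theorem 1.5

We use a minimum distance estimator in the manner of Yatracos (1985), with two families of test functions. Write $\|P-Q\|_{\mathcal G}=\sup_{g\in\mathcal G}|Pg-Qg|$, with value zero for an empty family. Let $P_n$ be the empirical law.

*The first family.* Let

$$\mathcal G_0=\Big\{\exp\Big(\sum_{|A|\le2}c_Ax_A\Big):\ \sum_A|c_A|\le2W+1\Big\}.$$

Symmetrization and the contraction principle (Ledoux and Talagrand (1991)) reduce its Rademacher average to that of the at most $p^2$ monomials $x_A$. Thus

$$\mathbb E\|P_n-P\|_{\mathcal G_0}\le C\sqrt{\log p/n}. \tag{11}$$

*The second family.* Put $\epsilon=n^{-1/6}$ and $\lambda_j=\frac\kappa6(j\wedge L_j)$. Let $n_0\ge10^6$ be a sufficiently large constant depending on $W$. Call $j\le p-1$ *active* if

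$$n\ge n_0,\qquad j\log p\le n^{1/8},\qquad\lambda_j\ge1\vee64j\beta^2.$$

For active $j$, the numerical hypotheses of Lemma 2.3 hold with $L=\lambda_j$. Moreover $L_j\ge6/\kappa>60$, so (2) gives $\log n/(j\beta^2)\le n^{1/60}$. Since $\lambda_j\le\log n$ and $j\le n^{1/8}$,

$$\beta^2\ge\beta^2/\lambda_j\ge n^{-17/120}\ge\epsilon. \tag{12}$$

With $k=\lceil\kappa j\rceil$, we also have

$$34\lambda_j\log\frac{\lambda_j}{4k\beta^2}\le\frac{34\kappa}6\,L_j\log\Big(e+\frac{\log n}{j\beta^2}\Big)\le\frac{\log n}{60}.$$

The lower bound in Lemma 2.3 is thus at least $cn^{-19/120}$. This is at least $11\epsilon$ if $n_0$ is large.

Consider every active $j$, every $s$ and $T$ with $s\notin T$ and $|T|=j$, and every pair $\vartheta,\vartheta'\in\mathcal N(S)$, where $S=\{s\}\cup T$, such that

$$|\vartheta_{st}-\vartheta'_{st}|\ge32\beta^2/\lambda_j\quad\text{for all }t\in T. \tag{13}$$

The convex set $\mathcal K(S,\vartheta)-\mathcal K(S,\vartheta')$ is disjoint from the open $\ell^1$ ball of radius $11\epsilon$. By the separating hyperplane theorem, there is a function $g$ with $|g|\le1$ and

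$$Qg-Q'g\ge11\epsilon\quad\text{for all }Q\in\mathcal K(S,\vartheta),\ Q'\in\mathcal K(S,\vartheta'). \tag{14}$$

Let $\mathcal G_1$ contain one such function for each choice.

By Lemma 2.4, $|\mathcal G_1|\le\exp(Cn^{1/4}\epsilon^{-2})=\exp(Cn^{7/12})$. By Hoeffding's inequality, the event $\mathcal E=\{\|P_n-P\|_{\mathcal G_1}\le\epsilon\}$ fails with probability at most $2|\mathcal G_1|\exp(-n^{2/3}/2)$. This is at most $1/n$ if $n_0$ is large.

*The estimator.* Choose $(\hat\theta,\hat P)\in\mathcal P$ to minimize $\|P_n-\hat P\|_{\mathcal G_0}$ subject to $\|P_n-\hat P\|_{\mathcal G_1}\le\epsilon$. If no pair is feasible, set $\hat\theta=0$. Let

$$\eta=\|P_n-P\|_{\mathcal G_0}+\mathbf 1_{\mathcal E^c}.$$

By (11), $\mathbb E\eta\le C\sqrt{\log p/n}$.

Fix $s$, and let $e_1\ge e_2\ge\cdots$ be the ordered errors in row $s$. By A2,

$$e_j\le2W/j. \tag{15}$$

This proves the theorem outside $\mathcal E$. On $\mathcal E$ the true pair is feasible, so $\|\hat P-P\|_{\mathcal G_0}\le2\eta$ and $\|\hat P-P\|_{\mathcal G_1}\le2\epsilon$. Let $j\log p\le n^{1/8}$. There are three cases.

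If $n<n_0$ or $\lambda_j<1$, then $j\wedge L_j\le C$. Lemma 2.5 below gives $e_j\le C(\eta+\beta^2)$, which suffices.

If $\lambda_j<64j\beta^2$, then (15) gives $e_j\le128W\beta^2/\lambda_j$.

Otherwise $j$ is active. Suppose that $e_j\ge34\beta^2/\lambda_j$, and let $T$ index the $j$ largest errors. Apply Lemma 2.4 to $(\theta,P)$ and to $(\hat\theta,\hat P)$, obtaining $(\vartheta,Q)$ and $(\vartheta',Q')$. By (12), these satisfy (13). The corresponding $g\in\mathcal G_1$ has

$$Qg-Q'g\le4\epsilon+2\epsilon+4\epsilon,$$

which contradicts (14). Hence $e_j<34\beta^2/\lambda_j$. ∎

#### 2.4.3. Proof of Theorem 1.3, part 3

Theorem 1.5 applies to every $j\le m$. For $v\ge1$ we have $\log(e+vy)\le(1+\log v)\log(e+y)$. It follows that $L_m\le(1+\log(m/j))L_j$. Since $\sum_{j\le m}(1+\log(m/j))^2\le5m$,

$$\sum_{j\le m}e_j^2\le C\sum_{j\le m}\Big(\eta^2+\frac{\beta^4}{j^2}+\frac{\beta^4}{L_j^2}\Big)\le C\Big(m\eta^2+\beta^4+\frac{m\beta^4}{L_m^2}\Big).$$

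If $m=d$, at most $2d$ errors in the row are nonzero, so the sum over $j>m$ obeys the same bound. If $m<d$, then $m\beta^2\ge\log n\ge L_m$, and (15) gives

$$\sum_{j>m}e_j^2\le\frac{4W^2}m\le\frac{4W^2m\beta^4}{L_m^2}.$$

Sum over the rows, take the square root, and then take expectations. ∎

### 2.5. Pseudo-likelihood: proof of Proposition 1.6

We construct a field in which the missing nodes exactly cancel all pair correlations. Let $q=1+(d\wedge\lfloor\beta^{-2}\rfloor)$, so that $q\ge2$ and $q\beta^2\le2$. Let $\gamma=\beta^2/100$.

Take a clique of $q$ observed nodes with weights $-\gamma$. Join one missing node to each of them with weight $w\in[0,\beta]$. With $M=\sum_tx_t$, the observed law is proportional to $e^{-\gamma M^2/2}\cosh(wM)$. The spins are centered, and their common correlation has the sign of

$$\varphi(w)=\mathbb E_0\big[(M^2-q)\,e^{-\gamma M^2/2}\cosh(wM)\big].$$

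We have $\varphi(0)<0$, since it is the covariance of $M^2$ with a strictly decreasing function of $M^2$. On the other hand,

$$\mathbb E_0[(M^2-q)\cosh\beta M]=q(q-1)\sinh^2\beta\,\cosh^{q-2}\beta\ge q^2\beta^2/2.$$

The Cauchy–Schwarz inequality gives $\mathbb E_0[M^4\cosh\beta M]\le\sqrt{105}\,q^2e^{q\beta^2}\le76q^2$. Since $(M^2-q)(1-e^{-\gamma M^2/2})\le\gamma M^4/2$, we obtain $\varphi(\beta)\ge q^2(\beta^2/2-38\gamma)>0$. Choose $w$ with $\varphi(w)=0$.

Take $\lfloor p/q\rfloor$ independent copies of this block, and leave the other nodes isolated. This field belongs to $\mathcal C$, and

$$\|\theta\|_2\ge\tfrac12\gamma\sqrt{p(q-1)}\ge c\sqrt p\,\min\{\sqrt d\,\beta^2,\beta\}.$$

The gradient at zero of the expected log pseudo-likelihood of one observation has entries $\mathbb EX_s$ and $2\mathbb EX_sX_t$, which all vanish. This function is strictly concave because $P$ has full support. Zero is therefore its unique maximizer.

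Almost surely, $\ell_n/n$ converges to this function uniformly on compact sets. On any fixed sphere about zero, we thus have $\ell_n<\ell_n(0)$ for all large $n$. By concavity, the same holds outside the sphere. Hence (4) forces $\tilde\theta_n\to0$, and the error tends to $\|\theta\|_2$. ∎

### 2.6. An entrywise comparison lemma

The test functions below adapt the interaction screening weights of Vuffray et al. (2016).

**Lemma 2.5.** *For $(\theta,P),(\theta',P')\in\mathcal P$ and $s\ne t$,*

$$|\theta_{st}-\theta'_{st}|\le C\big(\beta^2+\|P-P'\|_{\mathcal G_0}\big).$$

*Proof.* Put $\zeta=\|P-P'\|_{\mathcal G_0}$ and $\Delta=\theta-\theta'$. Let $f$ be a polynomial of degree at most two whose coefficients have $\ell^1$ norm at most $2W$, and let $|A|\le2$. Since $x_Ae^f=(e^{f+x_A}-e^{f-x_A})/(2\sinh1)$,

$$|(P-P')(x_Ae^f)|\le\zeta. \tag{16}$$

Under each law, introduce $h$ as a random variable through (3). Let $v_s=\theta_{ss}+\sum_{r\ne s}\theta_{sr}x_r$, define $v'_s$ likewise, and put $\delta_s=v_s-v'_s$.

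First take $g=x_s\delta_s\exp\{-x_s(v_s+v'_s)/2\}$. Under $P$, its conditional expectation given $h$ and the other spins is

$$\frac{\delta_s\sinh(\delta_s/2+h_s)}{\cosh(v_s+h_s)}\ge c\delta_s^2-C\beta^2.$$

Indeed, the numerator is at least $\delta_s^2/2-C\beta|\delta_s|$, and the denominator lies in $[1,C]$. Under $P'$, the sign of $\delta_s/2$ is reversed, and the conditional expectation is at most $-c\delta_s^2+C\beta^2$. By (16), $|Pg-P'g|\le2W\zeta$. Thus, for every $s$,

$$P\delta_s^2+P'\delta_s^2\le C(\beta^2+\zeta). \tag{17}$$

Now fix $s\ne t$, and assume without loss of generality that $\Delta_{st}\ge0$. The functions $\bar\delta_s=\delta_s-\Delta_{st}x_t$ and $\bar\delta_t=\delta_t-\Delta_{st}x_s$ depend on neither $x_s$ nor $x_t$. They also satisfy (17), because each value of a spin has conditional probability at least $c$ given the other spins.

Let $\bar H$ be the sum of the terms of $H_{(\theta+\theta')/2}$ that contain $x_s$ or $x_t$, and take $g=x_sx_te^{-\bar H}$. Put $A_r=h_r+\bar\delta_r/2$ for $r=s,t$. Under $P$, the conditional expectation of $g$ given $h$ and the spins outside $\{s,t\}$ is

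$$\frac4Z\Big(\sinh\frac{\Delta_{st}}2\cosh A_s\cosh A_t+\cosh\frac{\Delta_{st}}2\sinh A_s\sinh A_t\Big),$$

where the two-spin normalizing constant $Z$ lies in $[c,C]$. This expression is at least $c\Delta_{st}-C(A_s^2+A_t^2)$. By (17),

$$Pg\ge c\Delta_{st}-C(\beta^2+\zeta).$$

The same computation under $P'$ gives $P'g\le-c\Delta_{st}+C(\beta^2+\zeta)$. Since $Pg-P'g\le\zeta$ by (16), the lemma follows. ∎
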